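\documentclass[letterpaper,twocolumn,prl]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eqd}{\stackrel{\rm d}{=}}
\newcommand{\var}{{\rm var}}

\begin{document}
\title{A short proof of localization and universality for the eigenvector equation of directed random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the theory of Metz and Neri, a distributional equation describes the right eigenvectors at the outlier and at the spectral boundary of a large directed random graph. From this equation they derived the inverse participation ratios, the localization thresholds, and the high connectivity limit. We give a short proof of these results from the same starting point, for mean degree larger than one and real weights with a finite fourth moment. The proof reduces all cases to one real random variable. It needs neither mixed complex moments nor a series in the inverse degree, and it establishes the finiteness or divergence of the fourth moment of the solution without assuming either. As in the original work, the passage from finite matrices to the distributional equation is not proved.
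\end{abstract}

\maketitle

\paragraph{Introduction.}
The linear response of a neural network or an ecosystem is carried by the right eigenvectors of a weighted, directed graph. It therefore matters whether these vectors are spread over the graph or concentrated on a few nodes.

For directed random graphs with prescribed degrees, the cavity method gives a distributional equation for the eigenvector components at the edge of the spectrum \cite{NM16,MNR19,NM20}. Metz and Neri \cite{MN} used it to compute the inverse participation ratio (IPR), and found localization thresholds that depend only on the weights. Their derivation expands the mixed moments of a component and its conjugate with the multinomial theorem, in three separate cases. It takes these moments to be finite and reads the thresholds from the poles of the result. A second calculation treats high connectivity by truncating a moment series, a step supported by checks on the low moments.

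The same equation is known in probability as a smoothing equation, or multiplicative cascade \cite{KP,DL,Rosler}. Its solutions have been classified \cite{CR,MM}, and there are sharp moment criteria for cascades \cite{Liu,ILL}. These general theorems rest on branching martingales and related tools, such as Burkholder's inequality. For the matrices themselves, rigorous results include limit laws for stationary measures and outlier eigenvectors \cite{BCS,CS}, and delocalization in Erd\H{o}s--R\'enyi digraphs near and above the connectivity threshold \cite{AT}.

In this Letter, we prove the results of Ref.~\cite{MN} on the distributional equation by a shorter route, without using that general theory. The outlier solution is a real cascade variable $W$. The boundary solution is a Gaussian whose variance is the same variable, built from the squared weights. Both boundary IPRs are then multiples of $\av{W^2}$, and the high connectivity limit follows from the variance of $W$ at fixed degree. Two elementary inequalities make the argument complete: one gives existence and uniqueness, and the other gives localization.

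The Gaussian mixture form is known for general smoothing equations, from Caliebe and R\"osler \cite{CR} in the real case and Meiners and Mentemeier \cite{MM} in the complex case. Our contribution is the short, self-contained proof built around it. We state the results first and prove them in the Supplemental Material.

\paragraph{Model set-up.}
Let $A_{ij}=J_{ij}C_{ij}$, where $\mathbf C$ is the adjacency matrix of a directed random graph with independent indegrees and outdegrees. The weights are independent copies of a real variable $J$. We write $K$ for the outdegree and assume throughout that
\begin{equation}
1<c=\av{K}<\infty,\qquad 0<\av{J^4}<\infty .
\end{equation}
The factorial moments of the outdegree are
\begin{equation}
\beta_\ell=\av{K(K-1)\cdots(K-\ell)},
\end{equation}
and $\beta_1>0$ because $c>1$. The weights define three scales,
\begin{equation}
c_{\rm gap}=\frac{\av{J^2}}{\av{J}^2},\quad
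c_{\rm b}=\frac{\av{J^4}}{\av{J^2}^2},\quad
c_{\rm isol}^3=\frac{\av{J^4}}{\av{J}^4}.
\end{equation}
A boundary point is any $\lambda_{\rm b}\in\mathbb C$ with $|\lambda_{\rm b}|^2=c\av{J^2}$. The outlier is $\lambda_{\rm isol}=c\av{J}$. Every statement about the outlier assumes $\av{J}\ne0$ and $c>c_{\rm gap}$, so that it lies outside the boundary.

\paragraph{Distribution of the right eigenvector components.}
For $\lambda=\lambda_{\rm b}$ or $\lambda=\lambda_{\rm isol}$, the equation for a component $R$, which is Eq.~(7) of Ref.~\cite{MN}, reads
\begin{equation}
R\eqd\frac1\lambda\sum_{j=1}^{K}J_jR_j . \label{eq:R}
\end{equation}
Here $J_j$ and $R_j$ are copies of $J$ and $R$, and all variables on the right are independent. When $\lambda$ is real, $R$ is taken to be real. A solution is \emph{normalized} if $\av{|R|^2}=1$. The IPR of a nonzero solution is
\begin{equation}
\mathcal I(\lambda)=\av{|R|^4}/\av{|R|^2}^2, \label{eq:I}
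\end{equation}
with $\mathcal I=\infty$ when the fourth moment diverges. This is what we mean by localization. Reference~\cite{MN} takes as given that Eqs.~(\ref{eq:R}) and (\ref{eq:I}) describe $\mathbf A$ in the limit of infinite size. Our theorems concern these two equations.

We introduce the rescaled weight
\begin{equation}
V=\begin{cases}J/\av{J}&\text{at }\lambda_{\rm isol},\\ J^2/\av{J^2}&\text{at }\lambda_{\rm b},\end{cases}
\end{equation}
and set $v_p=\av{V^p}$ and $D_p=c^p-cv_p$. Thus $v_1=1$, while $v_2=c_{\rm gap}$ at the outlier and $v_2=c_{\rm b}$ at the boundary. The associated real equation is
\begin{equation}
W\eqd\frac1c\sum_{j=1}^{K}V_jW_j,\qquad \av{W}=1. \label{eq:W}
\end{equation}
Let $Z$ be an independent centered Gaussian with $\av{|Z|^2}=1$. It is real if $\lambda_{\rm b}\in\mathbb R$ and circularly symmetric otherwise. Then $\av{|Z|^4}=\gamma+1$, with $\gamma=2$ and $\gamma=1$, respectively.

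\begin{proposition}\label{prop}
Suppose that $\av{K^2}<\infty$ and $c>v_2$. Then Eq.~(\ref{eq:W}) has a solution with $\av{W^2}=\beta_1/D_2$, which is nonnegative if $V$ is. The normalized solutions of Eq.~(\ref{eq:R}) are exactly
\begin{equation}
R(\lambda_{\rm isol})\eqd\pm\frac{W}{\sqrt{\av{W^2}}},\qquad
R(\lambda_{\rm b})\eqd\sqrt W\,Z. \label{eq:rep}
\end{equation}
\end{proposition}

\paragraph{Inverse participation ratio.}
The moments of $W$ now give Eqs.~(9) and (10) of Ref.~\cite{MN}.

\begin{theorem}\label{thm:ipr}
If $c>c_{\rm b}$ and $\av{K^2}<\infty$, the normalized boundary solution has
\begin{equation}
\mathcal I(\lambda_{\rm b})=\av{|Z|^4}\av{W^2}=\frac{(\gamma+1)\beta_1}{c(c-c_{\rm b})}. \label{eq:Ib}
\end{equation}
If $c>\max(c_{\rm gap},c_{\rm isol})$ and $\av{K^4}<\infty$, then $D_2,D_3,D_4$ are positive at the outlier, and its normalized solutions have
\begin{align}
\mathcal I(\lambda_{\rm isol})=\frac1{D_4}\bigg[&3\beta_1v_2^2+\frac{\beta_3D_2^2}{\beta_1^2}
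+\frac{12\beta_1v_2v_3D_2}{D_3}\nonumber\\
&+\frac{4\beta_2v_3D_2^2}{\beta_1D_3}+\frac{6\beta_2v_2D_2}{\beta_1}\bigg]. \label{eq:Io}
\end{align}
\end{theorem}

\paragraph{The localization phase transition.}
The conditions of Theorem~\ref{thm:ipr} are sharp, including at the critical points.

\begin{theorem}\label{thm:loc}
Every nonzero solution of Eq.~(\ref{eq:R}) at $\lambda_{\rm b}$ has $\mathcal I=\infty$ if $c\le c_{\rm b}$ or $\av{K^2}=\infty$. For $c>c_{\rm gap}$, the same holds at $\lambda_{\rm isol}$ if $c\le c_{\rm isol}$ or $\av{K^4}=\infty$.
\end{theorem}

Hence, among degree distributions with a finite fourth moment, the thresholds depend on the weights alone. Since $c_{\rm isol}^3=c_{\rm b}c_{\rm gap}^2$, the value $c_{\rm isol}$ lies between $c_{\rm gap}$ and $c_{\rm b}$, which fixes the order of the phase boundaries. Reference~\cite{MN} left open whether a further transition can occur at $D_3=0$ above both $c_{\rm gap}$ and $c_{\rm isol}$. Theorem~\ref{thm:ipr} excludes it.

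\paragraph{Universality in the high connectivity limit.}
We now fix the law of $J$ and let $c\to\infty$, with $\av{K^2}$ finite for each $c$. Let $\mathcal R_c$ be the relative variance of $R(\lambda_{\rm isol})$ and $\mathcal K_c$ the kurtosis of ${\rm Re}\,R(\lambda_{\rm b})$. Equation~(\ref{eq:rep}) gives $\mathcal R_c=\av{W^2}-1$ and $\mathcal K_c=3\av{W^2}$, where in each case
\begin{equation}
\av{W^2}=\frac{1-1/c+\var(K)/c^2}{1-v_2/c}.
\end{equation}
If $\var(K)/c^2\to\Delta\in[0,\infty]$, it follows that
\begin{equation}
\mathcal R_\infty=\Delta,\qquad \mathcal K_\infty=3(1+\Delta).
\end{equation}
For $\var(K)\sim Bc^\alpha$ with $B>0$, we have $\Delta=0$, $B$, or $\infty$ according to whether $\alpha<2$, $\alpha=2$, or $\alpha>2$. These are the three universality classes of Ref.~\cite{MN}.

\paragraph{The limiting eigenvector distributions.}
For large $c$, the sum in Eq.~(\ref{eq:W}) is close to $K/c$. Such laws of large numbers for cascades go back to Liu and Rouault \cite{LR}. Here a variance computation gives explicit bounds.

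\begin{theorem}\label{thm:high}
Under the assumptions of Proposition~\ref{prop}, and with the plus sign in Eq.~(\ref{eq:rep}), the normalized solutions can be coupled with independent $K$ and $Z$ so that
\begin{align}
\Big\langle\big|R(\lambda_{\rm isol})-K/\sqrt{\av{K^2}}\big|^2\Big\rangle&\le\frac{2c_{\rm gap}}{c}, \label{eq:co}\\
\Big\langle\big|R(\lambda_{\rm b})-\sqrt{K/c}\,Z\big|^2\Big\rangle&\le\frac{c_{\rm b}\beta_1}{c^2(c-c_{\rm b})}. \label{eq:cb}
\end{align}
\end{theorem}

Write $g(z)=\av{e^{-{\rm i}\,{\rm Re}(z^*R)}}$, with $z=u+{\rm i}v$, for the characteristic function. Since $|e^{{\rm i}x}-e^{{\rm i}y}|\le|x-y|$, we obtain, for fixed $z$,
\begin{align}
g(z|\lambda_{\rm isol})&=\big\langle e^{-{\rm i}uK/\sqrt{\av{K^2}}}\big\rangle+o(1),\\
g(z|\lambda_{\rm b})&=\big\langle e^{-\gamma K[u^2+(2-\gamma)v^2]/(4c)}\big\rangle+o(1).
\end{align}
The first formula holds for every $\alpha$. The second holds whenever $\av{K^2}=o(c^3)$, and so for $\alpha<3$. They are Eqs.~(21) and (20) of Ref.~\cite{MN}, where they were obtained for $\alpha\le2$.

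If $\alpha<2$, then $K/c\to1$ in mean square. Thus $R(\lambda_{\rm isol})\to1$ and $R(\lambda_{\rm b})\to Z$ in law, which is the Porter--Thomas limit.

For exponential degrees, ${\rm Prob}(K\ge k)=[c/(c+1)]^k$. Then $K/c$ tends in law to a unit exponential variable $E$, and $\av{K^2}/c^2\to2$. So $R(\lambda_{\rm isol})\to E/\sqrt2$, with density $\sqrt2\,e^{-\sqrt2r}$ on $r>0$, and $R(\lambda_{\rm b})\to\sqrt E\,Z$. For $\lambda_{\rm b}\notin\mathbb R$, the latter has density
\begin{equation}
\int_0^\infty\frac{{\rm d}w}{\pi w}\,e^{-w-|r|^2/w}=\frac2\pi\,{\rm K}_0(2|r|),
\end{equation}
by the standard integral for the modified Bessel function. For $\lambda_{\rm b}\in\mathbb R$, its characteristic function is $(1+u^2/2)^{-1}$, which is that of the Laplace density $e^{-\sqrt2|r|}/\sqrt2$.

\paragraph{Conclusions.}
The outlier, real boundary, and complex boundary cases of Eq.~(\ref{eq:R}) reduce to the single real equation~(\ref{eq:W}). Squaring the weights turns $c_{\rm gap}$ into $c_{\rm b}$. This explains the boundary threshold, and also why the boundary IPR involves only two moments of the degree. A separate problem, which we have not addressed, is to prove that the IPR of finite matrices converges to the values in Theorem~\ref{thm:ipr}.

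\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bf Supplemental material}\end{center}

\section*{S1. Introduction}

Section S2 proves Proposition~\ref{prop} and Theorem~\ref{thm:ipr}. Sections S3 and S4 prove Theorems~\ref{thm:loc} and \ref{thm:high}. Only textbook probability is used, but several devices have precedents. The comparison of characteristic functions with $|z|^2$ comes from kinetic theory \cite{GTW,TV}, and the construction by iteration follows the contraction method \cite{Rosler}. Proposition 2.4 of Ref.~\cite{ADM} also verifies a Gaussian mixture and then appeals to uniqueness, using a Zolotarev metric. Section S3 is a fourth-order version of the conditional variance argument in Lemma 2.3 of that paper. For real variables, the nonnegativity of the functional $\Phi$ in Sec.~S3 is Pearson's inequality between kurtosis and skewness \cite{Pearson}.

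\section*{S2. Calculation of the inverse participation ratio}

\subsection*{A. Uniqueness}

Let $G(s)=\av{s^K}$. Equation~(\ref{eq:R}) says that $g=\mathcal Tg$, where $\mathcal Tg(z)=G\big(\av{g(Jz/\lambda^*)}\big)$. Since $K\ge2$ with positive probability, $|G'(s)|<c$ for $|s|<1$. Integration along a segment gives $|G(s)-G(t)|<c|s-t|$ for distinct $s,t$ in the closed unit disk. Therefore, for characteristic functions $g,\tilde g$ and any $d>0$,
\begin{equation}
|g(z)-\tilde g(z)|\le d|z|^2\ \text{ for all }z
\quad\Longrightarrow\quad
|\mathcal Tg(z)-\mathcal T\tilde g(z)|<\frac{c\av{J^2}}{|\lambda|^2}\,d|z|^2\ \text{ for all }z\ne0. \label{S:contr}
\end{equation}

It follows that \emph{two solutions with the same mean and the same finite covariance matrix have the same law}. Indeed, $|g-\tilde g|/|z|^2$ is continuous for $z\neq0$ and tends to zero at both $0$ and $\infty$. If it were not identically zero, it would attain a maximum $d>0$. As $c\av{J^2}\le|\lambda|^2$, Eq.~(\ref{S:contr}) would give $d<d$ at that point.

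\subsection*{B. The variable $W$ and its moments}

Assume $\av{K^2}<\infty$ and $c>v_2$, and iterate the right-hand side of Eq.~(\ref{eq:W}), starting from the constant $1$. Every iterate has mean one. By Minkowski's inequality, it has a finite $p$th moment if $K$ and $V$ do. Let $m_p$ be the moments of one iterate and $m'_p$ those of the next. The next characteristic function is $G\big(\av{g(Vu/c)}\big)$, and $G^{(\ell+1)}(1)=\beta_\ell$. The chain rule at $u=0$ thus gives, to each order at which $K$ and $V$ have moments,
\begin{align}
c^2m_2'&=cv_2m_2+\beta_1, \label{S:m2}\\
c^3m_3'&=cv_3m_3+3\beta_1v_2m_2+\beta_2, \label{S:m3}\\
c^4m_4'&=cv_4m_4+\beta_1(4v_3m_3+3v_2^2m_2^2)+6\beta_2v_2m_2+\beta_3. \label{S:m4}
\end{align}
At a fixed point, these are the real moment identities of Ref.~\cite{MN}.

Let $g_n$ be the characteristic function of the $n$th iterate. Equal means and finite variances give $|g_1-g_0|\le d|z|^2$ for some $d>0$. Equation~(\ref{S:contr}), with $(V,c)$ in place of $(J,\lambda)$, then gives $|g_{n+1}-g_n|\le(v_2/c)^nd|z|^2$. Hence $g_n$ converges locally uniformly. By L\'evy's continuity theorem and dominated convergence, the iterates converge in law to a fixed point $W$, which is nonnegative if $V$ is.

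By Eq.~(\ref{S:m2}), the second moments of the iterates are bounded. So $\av{W}=1$ by uniform integrability, and $\av{W^2}<\infty$ by Fatou's lemma. Applying Eq.~(\ref{S:m2}) to $W$ itself gives $\av{W^2}=\beta_1/D_2$.

\subsection*{C. Proof of Proposition~\ref{prop}}

At the outlier, Eqs.~(\ref{eq:R}) and (\ref{eq:W}) differ only in normalization. At the boundary, condition on $K$ and on all $J_j$ and $W_j$. Then $\lambda_{\rm b}^{-1}\sum_{j\le K}J_j\sqrt{W_j}\,Z_j$ is a Gaussian of the same type as $Z$, with variance
\[
|\lambda_{\rm b}|^{-2}\sum_{j\le K}J_j^2W_j=\frac1c\sum_{j\le K}V_jW_j\eqd W .
\]
Thus the variables in Eq.~(\ref{eq:rep}) are normalized solutions.

Conversely, let $R$ be any normalized solution. Each summand $J_jR_j/\lambda$ has mean $\av{R}/c$, so squaring Eq.~(\ref{eq:R}) gives
\begin{equation}
\Big(1-\frac{c\av{J^2}}{|\lambda|^2}\Big)\av{|R|^2}=\frac{\beta_1}{c^2}|\av{R}|^2,\qquad
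\Big(1-\frac{c\av{J^2}}{\lambda^2}\Big)\av{R^2}=\frac{\beta_1}{c^2}\av{R}^2. \label{S:two}
\end{equation}
For real $\lambda$, this fixes $\av{R}$ up to sign, and gives $\av{R}=0$ at the boundary. For $\lambda_{\rm b}\notin\mathbb R$, it gives $\av{R}=\av{R^2}=0$. In every case, $R$ has the mean and covariance of a variable in Eq.~(\ref{eq:rep}), and hence its law, by part A. \qed

\subsection*{D. Proof of Theorem~\ref{thm:ipr}}

Equation~(\ref{eq:Ib}) is immediate from $R\eqd\sqrt W Z$.

At the outlier, the assumptions say that $v_2<c$ and $v_4<c^3$. The Cauchy--Schwarz inequality gives $|v_3|\le\sqrt{v_2v_4}<c^2$. So $D_p>0$ for $p=2,3,4$, and in Eqs.~(\ref{S:m2})--(\ref{S:m4}) the coefficient $v_p/c^{p-1}$ of $m_p$ in $m_p'$ has modulus less than one. Consequently $m_2$, $m_3$, and $m_4$, in turn, stay bounded along the iteration, and $\av{W^4}<\infty$ by Fatou's lemma. We may therefore apply the three identities to $W$, with $m_p'=m_p$:
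\[
m_2=\frac{\beta_1}{D_2},\qquad
m_3=\frac{3\beta_1v_2m_2+\beta_2}{D_3},\qquad
D_4\frac{m_4}{m_2^2}=3\beta_1v_2^2+\frac{\beta_3}{m_2^2}+\frac{4\beta_1v_3m_3}{m_2^2}+\frac{6\beta_2v_2}{m_2}.
\]
Substituting the first two expressions into the third gives Eq.~(\ref{eq:Io}). \qed

\section*{S3. The localization transition}

We prove the contrapositive of Theorem~\ref{thm:loc}. Let $R$ be a nonzero solution with $\av{|R|^4}<\infty$, and put $q=c\av{J^4}/|\lambda|^4$. This equals $c_{\rm b}/c$ at the boundary and $(c_{\rm isol}/c)^3$ at the outlier. We first show that $q<1$ and $\beta_1<\infty$.

Realize $R$ as $\sum_{j\le K}X_j$, where $X_j=J_jR_j/\lambda$. Suppose first that $X_1$ is constant. It is then nonzero, so its independent factors $J_1$ and $R_1$ are constant, and so is $K=R/X_1$. In this case $\beta_1<\infty$, $\lambda=cJ$, and $q=c^{-3}<1$.

Otherwise, put $\xi_j=X_j-\av{X_j}$, and define
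\[
\Phi(Y)=\inf_{a\in\mathbb C}\var\big(|Y-a|^2\big),\qquad
\delta=2\big\langle[{\rm Re}(\xi_1\xi_2^*)]^2\big\rangle=\av{|\xi_1|^2}^2+|\av{\xi_1^2}|^2>0 .
\]
The functional $\Phi$ is translation invariant, and $\Phi(tY)=|t|^4\Phi(Y)$. Given $K=k$, and with $b=a-k\av{X_1}$, we have
\[
|R-a|^2=\sum_{j\le k}|\xi_j-b|^2+2\sum_{i<j\le k}{\rm Re}(\xi_i\xi_j^*)-(k-1)|b|^2 .
\]
The terms on the right are pairwise uncorrelated, because the $\xi_j$ are independent and centered. The conditional variance is therefore at least $k\Phi(X_1)+k(k-1)\delta$. A variance is at least the mean conditional variance, so $\Phi(R)\ge c\,\Phi(X_1)+\beta_1\delta$. Conditioning on $J_1$ gives, in the same way, $c\,\Phi(X_1)\ge q\,\Phi(R)$. Thus
\begin{equation}
(1-q)\,\Phi(R)\ge\beta_1\delta>0 .
\end{equation}
Since $0\le\Phi(R)<\infty$, this forces $q<1$ and $\beta_1<\infty$.

It remains to show that $\av{K^4}<\infty$ at the outlier. Equation~(\ref{S:two}) and $c>c_{\rm gap}$ give $\av{R}\ne0$. The mean of $R$ given $K$ is $K\av{R}/c$, so Jensen's inequality yields $\av{K^4}\le c^4\av{R^4}/\av{R}^4<\infty$. \qed

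\section*{S4. The high connectivity limit}

We prove Theorem~\ref{thm:high}. Realize $W$ as the sum in Eq.~(\ref{eq:W}), define $R$ by Eq.~(\ref{eq:rep}), and write $\kappa=K/c$ and $m_2=\av{W^2}$. Given $K$, the variable $W$ is a sum of $K$ independent terms, each with mean $1/c$ and second moment $v_2m_2/c^2$. Hence
\begin{equation}
\av{W\,|\,K}=\kappa,\qquad \av{(W-\kappa)^2\,|\,K}\le\kappa\,\frac{v_2m_2}{c}. \label{S:var}
\end{equation}

At the boundary, $(\sqrt W-\sqrt\kappa)^2\le(W-\kappa)^2/\kappa$ if $K>0$, while $W=\kappa=0$ if $K=0$. The left-hand side of Eq.~(\ref{eq:cb}) is therefore at most $v_2m_2/c$, which is its right-hand side.

At the outlier, Eq.~(\ref{S:var}) gives $\av{W\kappa}=\av{\kappa^2}=m_2-\av{(W-\kappa)^2}\ge m_2(1-v_2/c)$. The left-hand side of Eq.~(\ref{eq:co}) therefore equals
\[
2-2\sqrt{\av{\kappa^2}/m_2}\le2-2\sqrt{1-v_2/c}\le\frac{2v_2}{c},
\]
and $v_2=c_{\rm gap}$. \qed

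\end{document}
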